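# A Short Proof of the COMAS Regret Bound: One Supermartingale for Every Learned Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

COMAS selects model configurations for a contextual bandit using a Gaussian process whose kernel and noise level are refitted between episodes. Refitting the noise changes the weights of all past observations, so the usual self-normalized inequality does not apply directly. The original regret proof handles this by truncating the noise, differentiating a matrix-normalized statistic, and taking a union bound over a fine grid. We show that none of these steps is needed. Every refitted weight sequence is an average of predictable weight sequences, so by Jensen's inequality a single supermartingale controls all refits. The full regret theorem then follows from three short lemmas, with no concentration tools beyond Hoeffding's lemma and Ville's inequality. The proof also saves a factor $\sqrt\chi$, where $\chi$ is the kernel-domination constant.

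## 1 Introduction

Gaussian process (GP) bandits choose among related alternatives by maximizing an upper confidence bound (UCB) (Srinivas et al., 2010). COMAS (Anonymous, 2026) uses this rule to choose the reward model of a contextual bandit, one episode at a time. Its main theorem bounds the regret through the information gain of a fixed reference kernel.

The proof of that theorem uses ten lemmas and the self-normalized inequality of Abbasi-Yadkori et al. (2011). This suggests a question: ***Can a refitted GP be analyzed as directly as a fixed one?*** There are three obstacles.

① **Relearned noise.** An observation of initial precision $v_i$ later receives weight $v_i/(1+sv_i)$, where $s$ depends on the rewards. These weights are not predictable. However, they are the expected weights obtained by discarding all observations whose precision exceeds a random threshold. For each fixed threshold, discarding is predictable. Since the Gaussian mixture supermartingale is convex in the weights, averaging over thresholds resolves the problem.

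② **Relearned kernel.** All learned kernels lie below one matrix $\chi K_0$. We use this matrix for both the mixture and the determinant potential, so no factor is lost in converting between norms.

③ **Drift.** Retraining on shared data biases the episode rewards. One bound on the sum of squared biases controls their effect on both confidence and regret.

The contributions are as follows:

- **A simpler proof at full strength.** We prove the COMAS theorem with the same assumptions, exploration coefficients, and failure probability (Theorem 1).
- **An explicit bound.** Theorem 2 has explicit constants and covers every drift exponent. The price of learning the noise level in its confidence radius is independent of the horizon.

### 1.1 Related Works

**The original analysis.** To our knowledge, Anonymous (2026) gives the only earlier proof of Theorem 1. We keep its regret decomposition, its split of the posterior error into prior, drift, and noise, and its use of a dominating kernel and a lower bound on the weights. Everything we use from it is reproved here.

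**Self-normalized bounds.** Mixtures of exponential supermartingales go back to Robbins & Siegmund (1970) and de la Peña et al. (2004). Our Gaussian integral and determinant potential are those of Abbasi-Yadkori et al. (2011). Kirschner & Krause (2018) treat heteroscedastic weights that never change once assigned. We also borrow their comparison of squared gaps with information increments, which follows Russo & Van Roy (2014). Changing past weights requires care: Wu (2026) disproves a widely used time-uniform bound for discounted least squares. Writing a monotone function as an average of indicators is the classical layer-cake form of Abel summation. The new step here is to apply it to refitted likelihood weights inside the mixture.

**Learned hyperparameters.** Wang & de Freitas (2014) and Berkenkamp et al. (2019) analyze changing length-scales, and Wang (2026) studies maximum-likelihood kernel estimation with known noise variance. Durand et al. (2018) allow an adaptive regularization parameter common to all observations. That amounts to rescaling all weights equally, whereas in COMAS the ratios between weights also change.

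## 2 Preliminaries

**Contextual bandits.** In round $t$, the learner sees a context, picks an action $a_t\in\mathcal A_t$ with feature vector $x_t=x_{t,a_t}$, and receives $y_t=f(x_t)+\varepsilon_t$, where $f$ takes values in $[0,1]$. Information is described by $\sigma$-fields $\mathcal J_{t-1}\subseteq\mathcal G_t\subseteq\mathcal J_t$. The feature $x_t$ is $\mathcal G_t$-measurable, the reward $y_t$ is $\mathcal J_t$-measurable, and throughout
$$\mathbb E[e^{x\varepsilon_t}\mid\mathcal G_t]\le e^{x^2R^2/2}\qquad(x\in\mathbb R).$$
Write $r_t:=\mathbb E[f(x_t)\mid\mathcal J_{t-1}]$.

**Configurations and episodes.** The configuration pool $\mathcal M$ is finite, and functions on it are treated as vectors. After $T_{\rm cal}<T$ calibration rounds, the remaining rounds form consecutive episodes $I_1,\dots,I_N$. Here $N\le\overline N$ for a deterministic $\overline N\le T$. Episode $q$ starts at $\tau_q$, lasts $H_q$ rounds, and runs configuration $m_q$. Both $H_q$ and $m_q$ are measurable with respect to $\mathcal F_q:=\mathcal J_{\tau_q-1}$. Let $e_q$ be the coordinate vector of $m_q$, and set
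$$\bar y_q:=\frac1{H_q}\sum_{t\in I_q}y_t,\qquad S_T:=\sum_{q=1}^NH_q^2.$$

**Performance measure.** The regret is $\mathfrak R_T:=\sum_{t\le T}[f_t^\star-f(x_t)]$, where $f_t^\star:=\max_{a\in\mathcal A_t}f(x_{t,a})$. Its first $T_{\rm cal}$ terms sum to $\mathfrak R_{\rm cal}$.

## 3 Configuration Selection in COMAS

**Heteroscedastic posterior.** Before episode $q$, COMAS uses the history to choose a prior mean $\mu^0_q$, a prior covariance $K_q$, and a noise level $\lambda_q\in[\underline\lambda,\overline\lambda]\subset[0,\infty)$. For fixed $\sigma_m^2,\lambda_g>0$, it gives episode $i<q$ the weight
$$w_{i,q}:=(\sigma_m^2/H_i+\lambda_g+\lambda_q)^{-1}.$$
All weights lie between $w_-:=(\sigma_m^2+\lambda_g+\overline\lambda)^{-1}$ and $w_+:=(\lambda_g+\underline\lambda)^{-1}$. The posterior precision and mean are
$$A_q:=K_q^{-1}+\sum_{i<q}w_{i,q}e_ie_i^\top,\qquad \mu_{q-1}:=A_q^{-1}\Big(K_q^{-1}\mu_q^0+\sum_{i<q}w_{i,q}\bar y_ie_i\Big).\tag{1}$$

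**Selection rule.** With $\sigma_{q-1}^2(m):=(A_q^{-1})_{mm}$, the algorithm plays
$$m_q\in\arg\max_{m\in\mathcal M}\ \big[\mu_{q-1}(m)+\alpha_q\sigma_{q-1}(m)\big].\tag{2}$$

## 4 Regret Analysis

We first restate the hypotheses of Anonymous (2026). That paper also takes the kernel family to be compact, which we do not need.

**Assumption 1 (Vanishing drift).** *There are a deterministic $g:\mathcal M\to[0,1]$ and constants $C_d,\alpha>0$ with the following property. On an event $\mathcal E_{\rm stab}$ of probability at least $1-\delta_{\rm stab}$, the biases $b_q:=H_q^{-1}\sum_{t\in I_q}r_t-g(m_q)$ satisfy $|b_q|\le d_q:=C_d(\tau_q+1)^{-\alpha}$ for all $q\le N$.*

**Definition 1 (Regret components).** *With $g^\star:=\max_m g(m)$ and $\Delta_q:=g^\star-g(m_q)\in[0,1]$, put*
$$M_T^{\rm pool}:=\sum_{t=T_{\rm cal}+1}^T(f_t^\star-g^\star),\qquad \mathfrak R_T^g:=\sum_{q=1}^NH_q\Delta_q.$$

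**Assumption 2 (Kernel regularity).** *There are deterministic $K_0\succ0$, $\chi\ge1$, and $B_m$ such that every fitted prior satisfies $0\prec K_q\preceq\chi K_0$ and $\|g-\mu_q^0\|_{K_q^{-1}}\le B_m$.*

**Assumption 3 (Noise and schedule).** *For constants $C_\eta>0$, $C_H\ge1$, and $\beta\in[0,1)$, we have $C_\eta^2\sigma_m^2\ge R^2+1/4$ and $H_q\le C_H(\tau_q+1)^\beta$.*

Set $\ell:=\overline\lambda-\underline\lambda$ and $\kappa_0^2:=\max_m(K_0)_{mm}$. The reference information gain, denoted $\overline\Gamma_T^{\rm ref}$ in the original paper, is
$$\Gamma:=\max_{n\le\overline N}\ \max_{j_1,\dots,j_n\in\mathcal M}\ \tfrac12\log\det\big(I_n+\chi w_+K_0[j_{1:n},j_{1:n}]\big).$$

Let $\mathcal D_a(T)$ equal $T^{1-a}$, $\log(T+1)$, or $1$ according as $a<1$, $a=1$, or $a>1$. The drift allowance is $B_d:=C_b\sqrt{\mathcal D_{2\alpha}(T)}$, where $C_b$ is any fixed constant such that
$$\sum_{i<q}w_{i,q}d_i^2\le B_d^2\qquad(q\le N).\tag{3}$$
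Such a constant exists by Lemma 1(b), because $w_{i,q}\le H_i/\sigma_m^2$.

**Assumption 4 (Optimism).** *For a fixed $C_u\ge1$ and all $q$, we have $\bar\rho\le\alpha_q\le C_u\bar\rho$, where*
$$\bar\rho:=B_m+B_d+\sqrt{\chi\big[2C_\eta^2\big(\Gamma+\log(2J/\delta_\eta)\big)+1\big]},\qquad J:=1+\lceil\ell L\rceil,$$
$$L:=1+2\big(R^2+\tfrac14\big)\log(4\overline N/\delta_\eta)\,\big(2\overline N^2\|K_0\|_{\rm op}w_+^3+\overline N^3\|K_0\|_{\rm op}^2w_+^4\big).$$

The numbers $L$ and $J$ are the Lipschitz constant and grid size of the original proof. They appear here only so that we cover exactly the same algorithm.

As in the original analysis, $\widetilde O$ hides logarithms of $T$, $1/\delta_\eta$, $1/\delta_z$, and $\|K_0\|_{\rm op}$. It treats $\kappa_0$ and the noise, drift, schedule, and exploration constants as fixed. It hides no dependence on $B_m$ or $\chi$.

**Theorem 1 (Finite-grid GP-UCB regret; Anonymous, 2026).** *Let Assumptions 1–4 hold with $\alpha\ge1/2$ and $\delta_\eta,\delta_z\in(0,1)$. With probability at least $1-\delta_{\rm stab}-\delta_\eta-\delta_z$,*
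$$\mathfrak R_T\le\mathfrak R_{\rm cal}+M_T^{\rm pool}+\widetilde O\Big(\big[B_m\sqrt{\chi\Gamma}+\chi\Gamma\big]\sqrt{S_T}+\sqrt T\Big).$$

We prove this with the smaller bracket $B_m\sqrt\Gamma+\sqrt\chi\,\Gamma$, by way of an explicit bound. Define
$$B_\eta:=C_\eta\sqrt{2\Gamma+2\log\frac{1+\ell w_+}{\delta_\eta}},\qquad \rho:=B_m+B_d+B_\eta,$$
$$E_T:=C_d^2(2C_H)^{2\alpha}\sum_{t=1}^T(t+1)^{-2\alpha}=O(\mathcal D_{2\alpha}(T)).$$

**Theorem 2 (Explicit bound).** *Let Assumptions 1–3 hold with any $\alpha>0$, let $\delta_\eta,\delta_z\in(0,1)$, and suppose $\rho\le\alpha_q\le U$ for all $q$. With probability at least $1-\delta_{\rm stab}-\delta_\eta-\delta_z$,*
$$\mathfrak R_T\le\mathfrak R_{\rm cal}+M_T^{\rm pool}+\sqrt{2(1+4U^2/w_-)\,\Gamma S_T}+\sqrt{TE_T}+\sqrt{\tfrac T2\log\tfrac1{\delta_z}}.$$

**Proof outline.** Lemma 1 reduces the regret to $\mathfrak R_T^g$. Lemma 2 controls the noise under every possible refit. Lemma 3 is deterministic and bounds $\mathfrak R_T^g$. Appendix A contains the complete proofs.

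**Comparison with the original proof.** Lemmas 1 and 3 condense standard steps. The substantive change is Lemma 2, which replaces Lemma 7 of Anonymous (2026). That lemma needs an external self-normalized theorem, an event bounding the largest noise, a derivative estimate through a matrix inverse, a polynomial-size grid, and a union bound. Lemma 2 needs a Gaussian integral and one application each of Jensen's and Ville's inequalities.

## 5 Conclusion

Adding a common variance to heteroscedastic observations has the same effect on their weights as averaging over predictable deletions. This removes the covering argument from the analysis of COMAS and leaves essentially the textbook UCB proof. Like the original theorem, the result concerns finite pools and theoretically calibrated UCB coefficients, and it assumes vanishing drift.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *Proc. NeurIPS*, 2011.

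Anonymous. COMAS: Co-optimizing model and action-selection policy in contextual bandits. Submission to ICLR 2027, 2026.

F. Berkenkamp, A. P. Schoellig, and A. Krause. No-regret Bayesian optimization with unknown hyperparameters. *Journal of Machine Learning Research*, 20, 2019.

V. H. de la Peña, M. J. Klass, and T. L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32, 2004.

A. Durand, O.-A. Maillard, and J. Pineau. Streaming kernel regression with provably adaptive mean, variance, and regularization. *Journal of Machine Learning Research*, 19, 2018.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. In *Proc. COLT*, 2018.

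H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 41, 1970.

D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. In *Proc. NeurIPS*, 2014.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *Proc. ICML*, 2010.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

H. Wang. Convergence rates of GP-UCB with estimated covariance parameters. *arXiv:2612.01049*, 2026.

Z. Wang and N. de Freitas. Theoretical analysis of Bayesian optimisation with unknown Gaussian process hyper-parameters. *arXiv:1406.7758*, 2014.

Y.-S. Wu. Time-uniform self-normalized concentration for discounted least squares: Limits and corrections. *arXiv:2608.19643*, 2026.

## A Deferred Proofs

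### A.1 Tools and notation

We use two classical facts.

- **Hoeffding's lemma** (Hoeffding, 1963). If $X\in[0,1]$, then $\mathbb E[e^{x(X-\mathbb E[X\mid\mathcal F])}\mid\mathcal F]\le e^{x^2/8}$ for all real $x$.
- **Ville's inequality** (Ville, 1939). If $(W_q)_{q\ge1}$ is a nonnegative supermartingale with constant $W_1>0$, then $\Pr(\sup_qW_q>W_1/\delta)\le\delta$.

Put $z_t:=f(x_t)-r_t$ and $\eta_q:=H_q^{-1}\sum_{t\in I_q}(z_t+\varepsilon_t)$, so that
$$\bar y_q=g(m_q)+b_q+\eta_q.\tag{4}$$
Sums over episodes always stop at $N$, and $\mathcal F_q:=\mathcal J_T$ for $q>N$. Thus $\eta_q$ is $\mathcal F_{q+1}$-measurable.

For any weight sequence $a=(a_i)$ with entries in $[0,w_+]$, let
$$V_q(a):=(\chi K_0)^{-1}+\sum_{i<q}a_ie_ie_i^\top,\qquad Y_q(a):=\sum_{i<q}a_i\eta_ie_i.$$
For $q\le N+1$, write $X=(e_1,\dots,e_{q-1})$. Monotonicity of the determinant on positive definite matrices and the identity $\det(I+PQ)=\det(I+QP)$ give
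$$\det\big(\chi K_0V_q(a)\big)\le\det(I+\chi w_+K_0XX^\top)=\det(I+\chi w_+X^\top K_0X)\le e^{2\Gamma}.\tag{5}$$

### A.2 Episode feedback and regret decomposition

**Lemma 1 (From rounds to episodes).** *Under Assumptions 1 and 3:*

*(a) $\mathbb E[e^{x\eta_q}\mid\mathcal F_q]\le\exp\big(x^2C_\eta^2\sigma_m^2/(2H_q)\big)$ on $\{q\le N\}$, for all real $x$.*

*(b) $\sum_qH_qd_q^2\le E_T$.*

*(c) With probability at least $1-\delta_{\rm stab}-\delta_z$, the event $\mathcal E_{\rm stab}$ holds and*
$$\mathfrak R_T\le\mathfrak R_{\rm cal}+M_T^{\rm pool}+\mathfrak R_T^g+\sqrt{TE_T}+\sqrt{\tfrac T2\log\tfrac1{\delta_z}}.$$

*Proof.* (a) Condition first on $\mathcal G_t$, and then apply Hoeffding's lemma to $z_t$. This gives
$$\mathbb E[e^{x(z_t+\varepsilon_t)}\mid\mathcal J_{t-1}]\le e^{x^2(R^2+1/4)/2}\le e^{x^2C_\eta^2\sigma_m^2/2}.$$
On each event $\{\tau_q=\tau,H_q=H\}\in\mathcal J_{\tau-1}$, iterate this bound over the $H$ rounds, with $x/H$ in place of $x$.

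(b) For $t\in I_q$ we have $t+1\le\tau_q+H_q\le2C_H(\tau_q+1)$. Hence $d_q^2\le C_d^2(2C_H)^{2\alpha}(t+1)^{-2\alpha}$. Sum over $t$.

(c) The definitions give
$$\mathfrak R_T=\mathfrak R_{\rm cal}+M_T^{\rm pool}+\mathfrak R_T^g-\sum_qH_qb_q-Z,\qquad Z:=\sum_{t=T_{\rm cal}+1}^Tz_t.$$
On $\mathcal E_{\rm stab}$, Cauchy–Schwarz and (b) yield $\sum_qH_q|b_q|\le\sqrt{TE_T}$. Iterating Hoeffding's lemma gives $\mathbb Ee^{-xZ}\le e^{x^2T/8}$. By Markov's inequality with $x=\sqrt{8\log(1/\delta_z)/T}$, we have $-Z\le\sqrt{(T/2)\log(1/\delta_z)}$ with probability at least $1-\delta_z$. □

### A.3 One supermartingale for every noise level

Define
$$v_i:=(\sigma_m^2/H_i+\lambda_g+\underline\lambda)^{-1},\qquad w_i(s):=\frac{v_i}{1+sv_i}.$$
Then $v_i$ is $\mathcal F_i$-measurable and $v_i\le\min\{w_+,H_i/\sigma_m^2\}$. The algorithm's weights are $w_{i,q}=w_i(s)$ at $s=\lambda_q-\underline\lambda\in[0,\ell]$.

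**Lemma 2 (Uniform noise bound).** *There is an event $\mathcal E_\eta$ of probability at least $1-\delta_\eta$ on which*
$$\|Y_q(w(s))\|_{V_q(w(s))^{-1}}\le B_\eta\qquad\text{for all }q\le N\text{ and all }s\in[0,\ell].$$

*Proof.* Let $P$ be the Gaussian law $\mathcal N(0,\chi K_0)$ on $\mathbb R^{\mathcal M}$, and define
$$\Phi_q(a):=\int\exp\Big(\sum_{i<q}a_i\Big[\frac{\eta_i\,\xi(m_i)}{C_\eta}-\frac{\xi(m_i)^2}{2}\Big]\Big)P(d\xi).$$
The exponent is linear in $a$, so $\Phi_q$ is convex. Completing the square gives, for every $a$,
$$\Phi_q(a)=\det\big(\chi K_0V_q(a)\big)^{-1/2}\exp\Big(\frac{\|Y_q(a)\|^2_{V_q(a)^{-1}}}{2C_\eta^2}\Big).\tag{6}$$

*The supermartingale.* Suppose each $a_i$ is $\mathcal F_i$-measurable and $0\le a_i\le v_i$. For fixed $\xi$, Lemma 1(a) and $a_i\le H_i/\sigma_m^2$ give
$$\mathbb E\big[e^{a_i\eta_i\xi(m_i)/C_\eta}\mid\mathcal F_i\big]\le e^{a_i^2\xi(m_i)^2\sigma_m^2/(2H_i)}\le e^{a_i\xi(m_i)^2/2}.$$
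By Tonelli's theorem, $\Phi_q(a)$ is then an $(\mathcal F_q)$-supermartingale starting at $1$. This applies to $v$ and to each truncation $v^{(h)}_i:=v_i\mathbf 1\{v_i\le h\}$. Therefore
$$W_q:=\Phi_q(v)+\ell\int_0^{w_+}\Phi_q(v^{(h)})\,dh$$
is a nonnegative supermartingale with $W_1=1+\ell w_+$. By Ville's inequality, the event
$$\mathcal E_\eta:=\Big\{\sup_qW_q\le(1+\ell w_+)/\delta_\eta\Big\}$$
has probability at least $1-\delta_\eta$.

*Pathwise domination.* Fix any outcome and any $s\in[0,\ell]$. For $0\le x\le w_+$,
$$\frac1{1+sx}=\frac1{1+sw_+}+\int_x^{w_+}\frac{s\,dh}{(1+sh)^2}.$$
Taking $x=v_i$ and multiplying by $v_i$ gives
$$w(s)=\frac{1}{1+sw_+}\,v+\int_0^{w_+}\frac{s}{(1+sh)^2}\,v^{(h)}\,dh.$$
Taking $x=0$ shows that this is a convex combination. Jensen's inequality now yields
$$\Phi_q(w(s))\le\frac{\Phi_q(v)}{1+sw_+}+\int_0^{w_+}\frac{s\,\Phi_q(v^{(h)})}{(1+sh)^2}\,dh\le W_q.$$
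On $\mathcal E_\eta$, equations (5) and (6) therefore give
$$\|Y_q(w(s))\|^2_{V_q(w(s))^{-1}}\le2C_\eta^2(\Gamma+\log W_q)\le B_\eta^2.\qquad\square$$

### A.4 Configuration-selection regret

**Lemma 3 (Selection bound).** *Under the hypotheses of Theorem 2, on $\mathcal E_{\rm stab}\cap\mathcal E_\eta$,*
$$\mathfrak R_T^g\le\sqrt{2(1+4U^2/w_-)\,\Gamma S_T}.$$

*Proof.* *Confidence.* Fix $q\le N$, and write $w_i=w_{i,q}$ and $u:=\mu_{q-1}-g$. By (1) and (4),
$$A_qu=K_q^{-1}(\mu_q^0-g)+\sum_{i<q}w_ib_ie_i+Y_q(w).$$
Take the inner product with $u$ and apply Cauchy–Schwarz to each term. Assumption 2, inequality (3), and Lemma 2 give
$$\|u\|_{A_q}^2\le B_m\|u\|_{K_q^{-1}}+B_d\Big(\sum_{i<q}w_iu(m_i)^2\Big)^{1/2}+B_\eta\|u\|_{V_q(w)}\le\rho\|u\|_{A_q}.$$
The last step holds because $A_q$ dominates each of $K_q^{-1}$, $\sum_{i<q}w_ie_ie_i^\top$, and $V_q(w)$. For the third matrix we use $K_q^{-1}\succeq(\chi K_0)^{-1}$.

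It follows that $|u(m)|\le\|u\|_{A_q}\sigma_{q-1}(m)\le\alpha_q\sigma_{q-1}(m)$ for every $m$. The selection rule (2) then gives
$$g^\star\le\mu_{q-1}(m_q)+\alpha_q\sigma_{q-1}(m_q)\le g(m_q)+2U\sigma_{q-1}(m_q).$$

*Summation.* Put $c:=4U^2/w_-$, and let $G_q$ be $V_q$ evaluated at the constant weight $w_-$. Then $G_q\preceq A_q$ and $G_{q+1}=G_q+w_-e_qe_q^\top$, so
$$\log\frac{\det G_{q+1}}{\det G_q}=\log\big(1+w_-e_q^\top G_q^{-1}e_q\big)\ge\log\big(1+w_-\sigma_{q-1}^2(m_q)\big)\ge\log\Big(1+\frac{\Delta_q^2}{c}\Big)\ge\frac{\Delta_q^2}{1+c}.$$
The last inequality uses $\log(1+x)\ge x/(1+x)$ and $\Delta_q\le1$. Since $G_1=(\chi K_0)^{-1}$, summing over $q\le N$ and applying (5) gives $\sum_q\Delta_q^2\le2(1+c)\Gamma$. Finally, Cauchy–Schwarz gives $\mathfrak R_T^g\le(S_T\sum_q\Delta_q^2)^{1/2}$. □

### A.5 Proofs of the theorems

*Proof of Theorem 2.* Intersect the events of Lemmas 1(c) and 2, and substitute Lemma 3. □

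*Proof of Theorem 1.* Since $\alpha\ge1/2$, both $E_T$ and $B_d^2$ are $O(\log(T+1))$. Taking $n=1$ in the definition of $\Gamma$ gives $\Gamma\ge\frac12\log(1+w_+\kappa_0^2)$, a fixed positive constant.

If $\overline N\kappa_0w_+<1$, the number of episodes is bounded by a constant. Then
$$\mathfrak R_T^g\le\sqrt{NS_T}\le\sqrt{S_T/(\kappa_0w_+)}=O(\Gamma\sqrt{S_T}),$$
and Lemma 1(c) proves the claim.

Otherwise $\overline N^2\|K_0\|_{\rm op}w_+^2\ge1$. Since $2(R^2+\frac14)\log(4\overline N/\delta_\eta)\ge\frac12$, we get $L\ge w_+$. Hence $J\ge1+\ell w_+$ and $\bar\rho\ge\rho$. Theorem 2 therefore applies with $U=C_u\bar\rho=\widetilde O(B_m+\sqrt{\chi\Gamma})$, and gives
$$\mathfrak R_T\le\mathfrak R_{\rm cal}+M_T^{\rm pool}+\widetilde O\Big(\big[B_m\sqrt\Gamma+\sqrt\chi\,\Gamma\big]\sqrt{S_T}+\sqrt T\Big).$$
As $\chi\ge1$, this implies the stated bound. □
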